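\documentclass[preprint,floatfix,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}
\usepackage{cleveref}

\newcommand{\diff}{\,\text{d}}
\newcommand{\kl}{D_\text{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\ostar}{\mathcal{O}_\ast}
\newcommand{\one}{\mathbf{1}}
\newcommand{\worst}{\mathcal{E}_\alpha}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Nested sampling coverage errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Error bars on a nested sampling (NS) evidence are often found from one run, by simulating the unknown prior volumes, and then read as statements about repeated runs. We find the limits of this reading for ideal NS with $M$ live points and likelihoods that reach their maximum within about $N$ iterations. We prove three results. First, we find the exact range of the ratio between the mean single-run variance and the repeated-run variance. As $M$ grows, the two agree uniformly over likelihoods if and only if $N/M^2 \to 0$. Second, among likelihoods with at least one $e$-fold of compression, and for $M \ll N \ll M^2$, the worst coverage error of a one-sided limit is asymptotically a shift by $\sqrt{N/6}/M$ standard deviations. Rescaling the compression factors by a common constant lowers $1/\sqrt6$ to $2^{1/3}-1$ and no further. Third, unless $N/M^2 \to 0$, no distribution of volumes chosen independently of the run has asymptotically correct coverage at every level, uniformly over those likelihoods. We end with examples, one of them exactly solvable, in which the error bars can be arbitrarily small and yet almost always miss the evidence.
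\end{abstract}

\maketitle

\section{Introduction}

Nested sampling (NS; \cite{skilling,ashton}) estimates the Bayesian evidence of a model with likelihood $L$ and prior $\pi$,
\begin{equation}
    Z = \int L(\Theta)\,\pi(\Theta) \diff\Theta = \int_0^1 L(X) \diff X ,
\end{equation}
where $X$ is the prior volume inside a likelihood contour. It keeps $M$ live points, and repeatedly exchanges the lowest of them for a prior draw of higher likelihood. The $k$th dead point has a known likelihood $L_k$ and an unknown volume $X_k = t_1 \cdots t_k$, where the compression factors are independent with density $Mt^{M-1}$ on $(0,1)$. To express this ignorance, Skilling~\cite{skilling} draws new factors $t'_k$ and reports the distribution of
\begin{equation}\label{eq:z_sim}
    Z' = \sum_{k\ge1} L_k \,(X'_{k-1} - X'_k), \qquad X'_k = t'_1 \cdots t'_k .
\end{equation}
Keeton~\cite{keeton} found its mean and variance.

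The simulation draws the volumes independently of the likelihoods, whereas in fact $L_k = L(X_k)$. It therefore need not describe what happens in repeated runs. Fowlie et al.~\cite{fowlie} argued that it approximately does, by expanding $L(X)$ to first order, and their conclusion is now used to diagnose imperfect sampling~\cite{timedelay}. They also matched the leading terms of Skilling's and Keeton's error formulae, assuming that the number of iterations satisfies $N \lesssim M^2$. Chopin and Robert~\cite{chopin} proved a central limit theorem for a fixed smooth likelihood, and Walter~\cite{walter} found the exact repeated-run variance for unbiased weights. Coverage of the evidence has been checked numerically~\cite{prathaban}. For parameter estimates the simulation is known to understate errors, for the unrelated reason that parameters vary along a contour~\cite{higson}. We know of no earlier worst-case analysis of its coverage for the evidence.

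Here we show that $N \ll M^2$ is exactly the condition for single-run and repeated-run errors to agree uniformly over likelihoods. We assume ideal NS throughout: constrained draws are exact and independent, $M$ is constant, and ties are broken by random labels. We assume that the likelihood reaches its maximum within about $N$ iterations, but assume no smoothness. In \cref{sec:moments} we compare the two variances exactly. In \cref{sec:coverage} we find the leading error in the coverage and its sharp worst case. In \cref{sec:models} we show that no other fixed distribution of volumes can move the threshold. The worst cases in those two sections are taken over likelihoods with at least one $e$-fold of compression, in the sense of \cref{eq:worst}. We give examples in \cref{sec:examples}.

\section{Moments of the evidence}\label{sec:moments}

We measure depth by $s = -M\ln X$. The depths $s_1 < s_2 < \cdots$ of the dead points form a Poisson process of unit rate~\cite{walter}, and we write $n(s)$ for the number of them below $s$. As a function of depth, $L(s) \ge 0$ is non-decreasing, and we take it to be right-continuous and not constant. We assume that
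\begin{equation}\label{eq:depth}
    L(s) = L(N) < \infty \quad \text{for } s \ge N .
\end{equation}
The run may then stop at the first dead point beyond $N$, after $N+1$ iterations on average, and assign the remaining volume to that point. Any other likelihood takes this form when capped at a fixed level, and $Z$ then means the capped evidence.

Integration and summation by parts give
\begin{equation}\label{eq:by_parts}
    Z = L(0) + \int e^{-s/M} \diff L(s), \qquad
    Z' = L(0) + \int X'_{n(s)} \diff L(s),
\end{equation}
where the integrals run over $(0,N]$. We write $\langle\cdot\rangle$ and $\Prob'$ for averages over the simulation with the run held fixed, and $\E$, $\Var$ and $\Prob$ for averages over everything. Keeton's estimate is $\langle Z'\rangle$ and his variance is $\sigma_Z^2 = \langle Z'^2\rangle - \langle Z'\rangle^2$.

We compare $\E\,\sigma_Z^2$ with $\Var\langle Z'\rangle$ by the generating-function method of Ref.~\cite{walter}. Let $c_j = \langle t'^j\rangle = M/(M+j)$. For $r \le s$,
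\begin{equation}
    \langle X'_{n(s)}\rangle = c_1^{n(s)}, \qquad
    \langle X'_{n(r)} X'_{n(s)}\rangle = c_2^{n(r)} c_1^{n(s)-n(r)} .
\end{equation}
The counts $n(r)$ and $n(s)-n(r)$ are independent, and $\E\,c^{n(r)} = e^{-(1-c)r}$. Since $(1-c_1)^2 = 1/(M+1)^2$ and $c_2 - c_1^2 = c_2/(M+1)^2$, we obtain
\begin{align}
    \E\,\sigma_Z^2 &= \iint w(r,s) \left(e^{c_2 x} - 1\right) \diff L(r) \diff L(s),\\
    \Var\langle Z'\rangle &= \iint w(r,s) \left(1 - e^{-x}\right) \diff L(r) \diff L(s),
\end{align}
where $x = \min(r,s)/(M+1)^2$ and $w = \exp[-(1-c_1)|s-r| - (1-c_1^2)\min(r,s)]$. The ratio of the variances is thus a weighted average of
\begin{equation}
    \psi(x) = \frac{e^{c_2 x} - 1}{1 - e^{-x}} .
\end{equation}
The numerator is convex, the denominator is concave and both vanish at zero, so $\psi$ increases from $\psi(0^+) = c_2$. Hence, for all $M$ and $N$ and every likelihood obeying \cref{eq:depth},
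\begin{equation}\label{eq:variance_ratio}
    \boxed{\frac{M}{M+2} \le \frac{\E\,\sigma_Z^2}{\Var\langle Z'\rangle} \le \psi\!\left(\frac{N}{(M+1)^2}\right)}
\end{equation}
Both bounds are sharp, as the step $L(s) = \one\{s \ge d\}$ has ratio $\psi(d/(M+1)^2)$. For large $M$ at fixed $N/M^2$, the upper bound tends to $e^{N/M^2}$. So as $M \to \infty$ the ratio tends to one uniformly if and only if $N/M^2 \to 0$.

By \cref{eq:variance_ratio}, the single-run variance is never much too small on average. This does not make the simulated intervals conservative, as we now show.

\section{Frequentist coverage}\label{sec:coverage}

Let $Z_\alpha$ be the $\alpha$-quantile of $Z'$ given the run, for $0<\alpha<1$, and let $\rho = \Prob'(Z' \le Z)$ be the rank of the true evidence. The frequency with which the limit $Z_\alpha$ lies above the truth is
\begin{equation}
    f_\alpha = \Prob(Z < Z_\alpha) = \Prob(\rho < \alpha).
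\end{equation}
Correct coverage means $f_\alpha = \alpha$. To allow for different centrings, we rescale the simulated factors,
\begin{equation}\label{eq:rescale}
    t'_k \to e^{-\theta/M^2}\, t'_k .
\end{equation}
The standard simulation has $\theta = 0$. Up to terms $\order(1/M^3)$, the mean factor is Skilling's $e^{-1/M}$ for $\theta = 1/2$ and Walter's $1 - 1/M$ for $\theta = 1$.

As in the entropy bounds of Ref.~\cite{fowlie}, we regard the likelihood as a mixture of steps. We define
\begin{equation}
    \diff\mu(s) = \frac{e^{-s/M} \diff L(s)}{Z - L(0)}, \qquad
    S(r) = \mu\big((r,N]\big), \qquad
    v = \int_0^N S(r)^2 \diff r .
\end{equation}
Here $\mu$ is a probability distribution on $(0,N]$, and every such distribution arises from some likelihood. The rank depends on $L$ only through $\mu$. The number $v$ is the expected minimum of two independent draws from $\mu$, so $v/M$ counts $e$-folds of compression. For a single step, $v/M$ is the Kullback--Leibler divergence $\kl$ between posterior and prior. Lastly, we set
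\begin{equation}
    \epsilon = \frac{\sqrt N}{M}, \quad \delta = \frac{1}{\sqrt v}, \quad
    a(r) = \delta\, S(r), \quad A(s) = \int_0^s a(r) \diff r, \quad m = A(N).
\end{equation}

In \cref{app:stein,app:expansion} we prove that for all $M$ and $N$, all $0 \le \theta \le 1$ and every likelihood obeying \cref{eq:depth},
\begin{equation}\label{eq:expansion}
    \boxed{\left| f_\alpha - \alpha - \phi(z_\alpha)\,\kappa_\theta \right| \le C_\alpha \left(\delta + \epsilon^{3/2}\right)}
\end{equation}
where
\begin{equation}\label{eq:kappa}
    \kappa_\theta = \frac1M \left[(1-\theta)\,m - 2\int_0^N A(r)\,a(r)^2 \diff r\right].
\end{equation}
Here $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\Phi(z_\alpha) = \alpha$. The constant $C_\alpha$ depends only on $\alpha$ and is bounded on compact subsets of $(0,1)$.

Thus the simulated distribution sits $\kappa_\theta$ standard deviations too high. The shift comes from the convexity of $Z$ as a function of the log-volumes. That curvature separates posterior probabilities from coverage is familiar in parametric statistics~\cite{efron}. What we need here is a remainder that is uniform over an infinite-dimensional class of likelihoods, so that we may optimise over that class.

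We define the worst-case coverage error by
\begin{equation}\label{eq:worst}
    \worst = \sup\left\{ |f_\alpha - \alpha| : L \text{ obeys \cref{eq:depth} and } v \ge M \right\},
\end{equation}
for $N \ge M$. Some lower bound on $v$ is necessary. For a step at depth one, no point dies before the step with probability $1/e$, so that $f_\alpha \ge 1/e$ at every level.

In \cref{app:kappa} we show that
\begin{equation}\label{eq:kappa_bounds}
    -\theta\,\epsilon \le \kappa_\theta \le \frac{(1-\theta)^{3/2}}{\sqrt6}\,\epsilon ,
\end{equation}
and that likelihoods with $v \ge M$ attain both ends to within $\order(M^{-1/2})$. Now let $N/M \to \infty$ and $N/M^2 \to 0$. Then $M^{-1/2}$ and the right-hand side of \cref{eq:expansion} are both $o(\epsilon)$, uniformly for $v \ge M$. For the standard simulation we conclude that
\begin{equation}\label{eq:sharp}
    \boxed{\worst \sim \frac{\phi(z_\alpha)}{\sqrt6}\,\frac{\sqrt N}{M}}
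\end{equation}
The likelihood that attains this has one dominant step, followed by a weak tail in which $\mu$ has density proportional to $|\ln X|^{-4/3}$. The tail is heavier than in the log-Student and log-Cauchy problems of Ref.~\cite{fowlie}, where the powers are $-3$ and $-2$.

Rescaling cannot remove the error. By \cref{eq:by_parts}, $f_\alpha$ is non-increasing in $\theta$ over the whole real line, so the best choice balances the two ends of \cref{eq:kappa_bounds}. This happens when $6\theta^2 = (1-\theta)^3$, that is, when $(1+\theta)^3 = 2$. In the same limit, therefore,
\begin{equation}\label{eq:minimax}
    \boxed{\inf_{\theta}\, \worst \sim \left(2^{1/3} - 1\right) \phi(z_\alpha)\,\frac{\sqrt N}{M}}
\end{equation}

There are two ways to avoid the leading term. It cancels in the total coverage of an equal-tailed interval, since $\phi(z_\alpha) = \phi(z_{1-\alpha})$, although the misses are then shared unequally between the two sides. It can also be estimated from the run. Let $\hat a_k \propto \sum_{j \ge k}(L_{j+1} - L_j)\,e^{-j/M}$ for $k \ge 1$, normalised so that $\sum_k \hat a_k^2 = 1$ unless all terms vanish, and let
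\begin{equation}\label{eq:kappa_hat}
    \hat\kappa = \frac1M \Big[\sum_k \hat a_k - 2\sum_{j<k} \hat a_j \hat a_k^2\Big].
\end{equation}
In \cref{app:estimate} we show that the quantile of the standard simulation at level $\Phi(z_\alpha - \hat\kappa)$ exceeds $Z$ with probability $\alpha + \order(\delta + \epsilon^{3/2})$.

\section{Other distributions of volumes}\label{sec:models}

One might hope to pass $N \approx M^2$ with a better simulation. By a \emph{volume model} we mean any probability distribution for a sequence $1 = X'_0 \ge X'_1 \ge \cdots > 0$, drawn independently of the run and inserted in \cref{eq:by_parts}. It may depend on $M$ and $N$. Its compression factors may vary with the iteration and be correlated in any way. We define $Z_\alpha$, $f_\alpha$ and $\worst$ as before.

Let $M \to \infty$ with $N = N(M) \ge M$. Then
\begin{equation}\label{eq:threshold}
    \boxed{\text{some sequence of volume models has } \worst \to 0 \text{ for all } \alpha \iff \frac{N}{M^2} \to 0}
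\end{equation}
If $N/M^2 \to 0$, the standard simulation works, by \cref{eq:expansion,eq:kappa_bounds}. We prove the converse in \cref{app:two_phases}, using only likelihoods with one or two steps. Single steps force each simulated volume to be asymptotically log-normal, with the same parameters as in the standard simulation. Adding a weak second step then forces a relation between the means of two such distributions, and that relation is false.

Well beyond the threshold the failure is complete, even at a single level. In \cref{app:many_phases} we show that if $N/M^2 \to \infty$, then for every $\alpha$ and every sequence of volume models
\begin{equation}\label{eq:collapse}
    \boxed{\liminf \worst \ge \min(\alpha, 1-\alpha)}
\end{equation}
The right-hand side is the error of a limit that never exceeds $Z$, or of one that always does.

\section{Examples}\label{sec:examples}

\Cref{tab:kappa} lists the shift for four likelihoods, which we specify in \cref{app:problems,app:kappa}. The second is an idealisation of the phase-transition problem of Ref.~\cite{fowlie}. At the settings used there, $M = 1000$ and $N = 50M$, \cref{eq:kappa_bounds} gives $\kappa_0 \le 0.092$ for every likelihood. The leading term then moves a nominal $5\%$ tail by less than one percentage point, in keeping with the good agreement found there.

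\begin{table}[th]
    \centering
    \begin{tabular}{lc}
    \toprule
    Likelihood & $\kappa_0 \big/ (\sqrt N/M)$ \\
    \midrule
    One step & $0$ \\
    Four equally spaced steps of equal evidence & $0.164$ \\
    Capped $1/X$ & $0.173$ \\
    Dominant step and $|\ln X|^{-4/3}$ tail, as $N/M \to \infty$ \qquad & $0.408$ \\
    \bottomrule
    \end{tabular}
    \caption{The shift of the standard simulation, evaluated analytically from \cref{eq:kappa}.}
    \label{tab:kappa}
\end{table}

A large shift requires evidence spread over many depths. In \cref{app:kappa} we show that when $L(0) = 0$,
\begin{equation}\label{eq:kappa_sigma}
    0 \le \kappa_0 \le \frac{\sigma}{\sqrt{2v}},
\end{equation}
where $\sigma$ is the posterior standard deviation of $\ln X$. The same $\sigma$ enters the bound of Ref.~\cite{fowlie} on the gap between Skilling's and Keeton's formulae.

Our last example is smooth and solvable for every $M$. Take the uncapped power law $L(X) = X^{-M/(M+p)}$ with $p>0$, for which $Z = 1 + M/p$. Both $\kl$ and all posterior moments of $\ln X$ are finite. In \cref{app:problems} we show that, over runs and standard simulations together,
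\begin{equation}\label{eq:beta}
    \boxed{1/Z' \sim \text{Beta}(p, M+1)}
\end{equation}
Correct coverage would give $\E\rho = 1/2$. Instead $\E\rho = [M/(M+1)]^{M+1} < 1/e$ at $p = 1$, and $\E\rho \to 0$ as $p \to 0$. Since $1 - f_\alpha \le \E\rho/\alpha$, for small $p$ the truth almost always lies below the lower limit.

The size of the error bars gives no warning of this. Capping the likelihood at a large enough depth changes $\E\rho$ as little as we like. Replacing the capped $L$ by $1 + cL$ then leaves $\rho$ unchanged, while $\kl$ and $\sigma_Z/Z$ tend to zero with $c$. So for every $M$ and $\alpha$ there are bounded, continuous likelihoods for which Skilling's and Keeton's errors are arbitrarily small, and any interval with lower end $Z_\alpha$ has arbitrarily small coverage.

\section{Summary}

We studied when the uncertainty from one ideal NS run describes repeated runs, for likelihoods that reach their maximum by depth $N$. The variances agree uniformly precisely when $N/M^2 \to 0$. Among likelihoods with $v \ge M$, the same condition is necessary and sufficient for uniformly correct coverage, and no volume model can relax it. For $M \ll N \ll M^2$ the worst shift in a one-sided limit is asymptotically $\sqrt{N/6}/M$ standard deviations, or $(2^{1/3}-1)\sqrt N/M$ after the best common rescaling. In practical terms, a guarantee for all such likelihoods needs many more live points than $e$-folds of compression.

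We did not evaluate the constant $C_\alpha$, so \cref{eq:sharp,eq:minimax} are asymptotic statements. The lower bounds in \cref{sec:models} do not cover procedures that adapt the volumes or the level to the observed likelihoods, such as \cref{eq:kappa_hat}.

\appendix

\section{Normal approximation with a random threshold}\label{app:stein}

We need to compare $\Prob(W \le Y)$ with $\E\,\Phi(Y)$ when $W$ is nearly normal and $Y$ is nearly independent of it. The idea of carrying a second variable through Stein's equation is due to Pimentel~\cite{pimentel}; see also Ref.~\cite{tudor}. We adapt it to indicator functions and to exponential and Poisson noise.

\subsection{Stein's equation}

The continuous function $g(w,y) = \Phi(\min(w,y))\,[1 - \Phi(\max(w,y))]/\phi(w)$ satisfies, for $w \ne y$,
\begin{equation}\label{eq:stein}
    \partial_w g - w g = \one\{w \le y\} - \Phi(y).
\end{equation}
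By Lemma~2.3 of Ref.~\cite{cgs}, $0 < g \le 1$ and $|\partial_w g| \le 1$. Consequently
\begin{equation}\label{eq:wg}
    |(w+u)\,g(w+u,y) - w\,g(w,y)| \le (1 + |w|)\,|u| .
\end{equation}
The derivative $\partial_y g$ equals $-\phi(y)\Phi(w)/\phi(w)$ for $w<y$, and $\phi(y)[1-\Phi(w)]/\phi(w)$ for $w>y$. As $\Phi/\phi$ increases and $(1-\Phi)/\phi$ decreases, off the diagonal we have
\begin{equation}\label{eq:gy}
    |\partial_y g| \le 1, \qquad
    |\partial_w\partial_y g| = |w\,\partial_y g - \phi(y)| \le 1 + |w|, \qquad
    |\partial_y^2 g| = |y\,\partial_y g| \le |y| .
\end{equation}

\subsection{Exponential variables}

Let $E_k$ be finitely many independent unit exponentials, let $W' = \sum_k a_k(1-E_k)$ with constants $a_k$, and let $Y$ be a polynomial in the $E_k$. Writing $\partial_k = \partial/\partial E_k$, we claim that
\begin{equation}\label{eq:stein_exp}
    \boxed{\left|\Prob'(W' \le Y) - \langle\Phi(Y)\rangle\right| \le
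    \Big\langle \Big|1 - \sum_k a_k^2 E_k\Big| \Big\rangle + \Big\langle \Big|\sum_k a_k E_k\,\partial_k Y\Big| \Big\rangle}
\end{equation}
We may assume that $\Prob'(W' = Y) = 0$, for otherwise we use $Y + c$ and let $c \downarrow 0$ through values for which this holds. Integration by parts gives $\langle (1-E_k)h\rangle = -\langle E_k\,\partial_k h\rangle$ for $h = g(W',Y)$. Hence
\begin{equation}
    \langle W' g\rangle = \Big\langle \partial_w g \sum_k a_k^2 E_k \Big\rangle - \Big\langle \partial_y g \sum_k a_k E_k\,\partial_k Y \Big\rangle .
\end{equation}
Inserting this in the average of \cref{eq:stein} proves the claim.

\subsection{Poisson process}

Let $0 \le a \le \delta$ on $[0,N]$ with $\int a^2 = 1$, and let $W = \sum_k a(s_k) - \int a$, which has mean zero and variance one. Let $Y$ be a function of the dead points, and $\Delta_r Y$ its change when a point is added at $r$. Suppose that $|\Delta_r Y| \le K a(r)$ for all $r$, where the random variables $K$ and $Y$ satisfy $\E K^2 \le c\,\eta^2$ and $\E Y^2 \le c$, and $\delta \le \eta \le 1$. Then, with $C$ depending only on $c$,
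\begin{equation}\label{eq:stein_poisson}
    \boxed{\left|\Prob(W \le Y) - \E\,\Phi(Y)\right| \le \E\left|\int a(r)\,\Delta_r Y \diff r\right| + C\left(\delta + \eta^{3/2}\right)}
\end{equation}

To prove this we use the Mecke equation~\cite{last}, which gives $\E[Wh] = \int a(r)\,\E[\Delta_r h] \diff r$ for bounded $h$. For $h = g(W,Y)$ it reads
\begin{equation}
    \E[W g(W,Y)] = \E[\partial_w g(W+u,Y)] + \mathcal T(Y).
\end{equation}
Here $u \in [0,\delta]$ is independent of the run and has density $\int a(r)\one\{u < a(r)\} \diff r$, as in the zero-bias coupling~\cite{cgs}, and
\begin{equation}
    \mathcal T(Y) = \int a(r)\, \E\big[g(W + a(r), Y + \Delta_r Y) - g(W + a(r), Y)\big] \diff r .
\end{equation}
By \cref{eq:stein,eq:wg}, $|\Prob(W + u \le Y) - \E\,\Phi(Y)| \le 2\delta + |\mathcal T(Y)|$. Since $\Prob(W \le Y)$ lies between $\Prob(W + u \le Y)$ and $\Prob(W + u \le Y + \delta)$,
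\begin{equation}\label{eq:first_pass}
    |\Prob(W \le Y) - \E\,\Phi(Y)| \le 3\delta + \max\big(|\mathcal T(Y)|, |\mathcal T(Y+\delta)|\big).
\end{equation}

We bound $\mathcal T$ twice. First, $|\partial_y g| \le 1$ gives $|\mathcal T| \le \E K \le C\eta$ for $Y$ and all its translates. Applying \cref{eq:first_pass} to $Y + 2\delta$ and $Y - 3\delta$ shows that $\Prob(|W-Y| \le 2\delta) \le C\eta$. The event $\mathcal B$ that $K > 1$ or $|W-Y| \le 2\delta$ thus has probability at most $C\eta$.

Second, outside $\mathcal B$ we have $|\Delta_r Y| \le \delta$, and the rectangle $[W, W+\delta] \times [Y-\delta, Y+\delta]$ misses the diagonal. By \cref{eq:gy}, on that rectangle $\partial_y g$ differs from $\partial_y g(W,Y)$ by at most $\delta(3 + |W| + |Y|)$. On $\mathcal B$ the difference is at most two. Therefore
\begin{equation}
    |\mathcal T(Y)| \le \E\left|\int a(r)\,\Delta_r Y \diff r\right| + \delta\,\E\big[K(3 + |W| + |Y|)\big] + 2\,\E[K\one_{\mathcal B}] .
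\end{equation}
By the Cauchy--Schwarz inequality the last two terms are at most $C\eta^{3/2}$. The same argument applies to $Y + \delta$, which proves \cref{eq:stein_poisson}.

\section{Expansion of the coverage}\label{app:expansion}

\subsection{Notation and moments}\label{app:notation}

Let $\nu = \delta\mu$, so that $\nu((r,N]) = a(r)$. We have $0 \le a \le \delta$ and $\int a^2 = 1$, and so $A(s) \le \sqrt s$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
    \int s \diff\nu = m \le \sqrt N, \qquad \int A \diff\nu = 1, \qquad \int A^2 \diff\nu = 2\int A a^2 \diff r .
\end{equation}
Let $b_s(r) = \one\{r<s\} - A(s)\,a(r)$ be the part of $\one_{[0,s)}$ orthogonal to $a$ in $L^2[0,N]$. Then $\int a\,b_s = 0$ and $\|b_s\|_2^2 = s - A(s)^2$, so that
\begin{equation}\label{eq:kappa_residual}
    \kappa_0 = \frac1M \int \|b_s\|_2^2 \diff\nu(s) \in \left[0, \frac mM\right], \qquad \kappa_\theta = \kappa_0 - \frac{\theta m}{M} .
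\end{equation}

Put $\eta = \delta + \epsilon$. As $|\kappa_\theta| \le \epsilon$, \cref{eq:expansion} is trivial when $\eta$ exceeds any given constant. We therefore assume that $\eta \le 1$ is small in terms of $\alpha$, and prove it with remainder $C(\delta + \eta^{3/2})$, which is equivalent. Constants $C$ depend only on $\alpha$. Since $N \ge v$, we have
\begin{equation}\label{eq:sizes}
    N \ge 1, \qquad \frac1M \le \epsilon\delta, \qquad \frac1M\int (1+\sqrt s)^2 \diff\nu \le 4\epsilon .
\end{equation}

We write $\ostar(x)$ for a random variable whose $L^p$ norm is at most $C_p x$ for every finite $p$, where $C_p$ depends on nothing else except possibly $\alpha$. Such bounds multiply by H\"older's inequality, integrate by Minkowski's, and survive $\langle\cdot\rangle$ by Jensen's.

Let $E_k = -M\ln t'_k$, taken before the rescaling in \cref{eq:rescale}. These are independent unit exponentials. For bounded $h$ supported on $[0,N]$, define
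\begin{equation}
    I(h) = \int h \diff r - \sum_k h(s_k)E_k, \qquad I_0(h) = \langle I(h)\rangle = \int h \diff r - \sum_k h(s_k).
\end{equation}
These centred compound Poisson variables have cumulants of order $j \ge 2$ bounded by $j!\int|h|^j$. Hence
\begin{equation}\label{eq:moments}
    I(h),\ I_0(h) = \ostar\big(\|h\|_2 + \|h\|_\infty\big).
\end{equation}
By Doob's inequality, the same holds for $\sup_s|I(h\one_{[0,s)})|$ and $\sup_s|I_0(h\one_{[0,s)})|$. With $a_k = a(s_k)$, we shall use
\begin{align}
    W &= -I_0(a) = \ostar(1), & D(s) &= I(\one_{[0,s)}) = \ostar(1+\sqrt s),\\
    \Lambda &= I(a) = \ostar(1), & D_\perp(s) &= I(b_s) = \ostar(1+\sqrt s),\\
    U &= \sum_k a_k^2 - 1 = \ostar(\delta), & R &= \frac{1}{2M}\int D_\perp^2 \diff\nu = \ostar(\epsilon).
\end{align}
Note that $D = D_\perp + \Lambda A$, and that $\Lambda = \int D \diff\nu = W' - W$ with $W' = \sum_k a_k(1-E_k)$.

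\subsection{Reduction to a quadratic}

By \cref{eq:by_parts}, $Z' - Z$ is a positive multiple of
\begin{equation}
    G = M\int \left(e^{(D-T)/M} - 1\right) \diff\nu, \qquad T(s) = \frac{\theta\,n(s)}{M}.
\end{equation}
Let $\omega = (\sup|D| + \sup T)/M = \ostar(\epsilon)$, with suprema over $[0,N]$. We have
\begin{equation}
    \int T \diff\nu = \frac{\theta(m+W)}{M} = \frac{\theta m}{M} + \ostar(\eta^2), \qquad
    \frac{1}{2M}\int \left|(D-T)^2 - D^2\right| \diff\nu \le \omega\int T \diff\nu = \ostar(\eta^2).
\end{equation}
For $|x| \le 1$, $|e^x - 1 - x - x^2/2| \le |x|^3/2$. On the event $\omega \le 1$, the cubic remainder in $G$ is thus at most $\omega\int (D-T)^2 \diff\nu/(2M) = \ostar(\eta^2)$, and
\begin{equation}
    G = \Lambda + \frac{1}{2M}\int D^2 \diff\nu - \frac{\theta m}{M} + \ostar(\eta^2).
\end{equation}
The second term equals $R + \Lambda\Xi$, where $\Xi = \int (D + D_\perp)A \diff\nu/(2M) = \ostar(\epsilon)$ by \cref{eq:sizes}. So on the same event
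\begin{equation}
    G = (1+\Xi)\,F + \ostar(\eta^2), \qquad F = W' - W + R - \frac{\theta m}{M}.
\end{equation}
By Markov's inequality for high moments, there is an event $\mathcal G$ of probability at least $1 - C\eta^4$ on which $\omega \le 1$, $|\Xi| \le 1/2$, and the last remainder has modulus at most $\eta^{3/2}/2$. On $\mathcal G$,
\begin{equation}\label{eq:sandwich}
    F \le -\eta^{3/2} \implies Z' \le Z \implies F \le \eta^{3/2}.
\end{equation}

\subsection{Average over the simulation}

We fix the run and apply \cref{eq:stein_exp} with $Y = W + \theta m/M - R \pm \eta^{3/2}$. The first error term is at most
\begin{equation}
    |U| + \Big(\sum_k a_k^4\Big)^{1/2} \le |U| + \delta\sqrt{1+U} \le 2|U| + \delta .
\end{equation}
For the second, $\partial_k D_\perp(s) = -b_s(s_k)$ and $\int a\,b_s = 0$ give
\begin{equation}
    \sum_k a_k E_k\,\partial_k R = \frac1M \int D_\perp(s)\,I(a\,b_s) \diff\nu(s) = \ostar(\delta\epsilon),
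\end{equation}
because $I(a\,b_s) = \ostar(\delta(1+\sqrt s))$. Taylor's theorem gives $|\langle\Phi(Y)\rangle - \Phi(\langle Y\rangle)| \le \langle R^2\rangle = \ostar(\epsilon^2)$. Outside a set of runs of probability $C\eta^2$, these last two errors are each at most $\eta^{3/2}$, and also $\Prob'(\mathcal G^c) \le \eta^2$ and $|U| \le \sqrt\eta$. For the remaining runs, \cref{eq:sandwich} yields
\begin{equation}
    \left|\rho - \Phi\!\left(W + \frac{\theta m}{M} - \langle R\rangle\right)\right| \le 2|U| + \delta + 4\eta^{3/2}.
\end{equation}
The right-hand side is small, and $\Phi^{-1}$ is Lipschitz near $\alpha$. For those runs, therefore,
\begin{equation}\label{eq:rank_sandwich}
    W \le Y_- \implies \rho < \alpha \implies W \le Y_+ ,
\end{equation}
where
\begin{equation}
    Y_\pm = z_\alpha + \langle R\rangle - \frac{\theta m}{M} \pm C\left(|U| + \delta + \eta^{3/2}\right).
\end{equation}

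\subsection{Average over runs}

Explicitly,
\begin{align}
    \langle R\rangle &= \frac{1}{2M}\int \Big[I_0(b_s)^2 + \sum_k b_s(s_k)^2\Big] \diff\nu(s),\\
    \Delta_r\langle R\rangle &= \frac1M \int \left[b_s(r)^2 - I_0(b_s)\,b_s(r)\right] \diff\nu(s). \label{eq:add_one}
\end{align}
Both terms in the first bracket have mean $\|b_s\|_2^2$, so $\E\langle R\rangle = \kappa_0$.

We check the hypotheses of \cref{eq:stein_poisson}. By \cref{eq:fubini}, $\int |b_s(r)| \diff\nu(s) \le 2a(r)$. Also $|b_s(r)| \le 2\sqrt N$, $\sup_s|I_0(b_s)| = \ostar(\sqrt N)$, and adding a point at $r$ changes $|U|$ by at most $\delta a(r)$. Thus $|\Delta_r Y_\pm| \le K a(r)$ with $K = \ostar(\eta)$, and $Y_\pm = z_\alpha + \ostar(\eta)$. When we integrate \cref{eq:add_one} against $a(r)$, the second term vanishes by orthogonality, so that
\begin{equation}
    \left|\int a(r)\,\Delta_r Y_\pm \diff r\right| \le \delta\kappa_0 + C\delta .
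\end{equation}
\Cref{eq:stein_poisson} and a Taylor expansion about $z_\alpha$ now give
\begin{equation}
    \Prob(W \le Y_\pm) = \E\,\Phi(Y_\pm) + \order(\delta + \eta^{3/2}) = \alpha + \phi(z_\alpha)\,\kappa_\theta + \order(\delta + \eta^{3/2}).
\end{equation}
With \cref{eq:rank_sandwich}, this proves \cref{eq:expansion}. The level entered the constants only through $z_\alpha$ and the Lipschitz constant of $\Phi^{-1}$ near $\alpha$, so they are locally bounded in $\alpha$.

\subsection{Estimating the shift}\label{app:estimate}

Before normalisation, $\hat a_k$ is proportional to $\int_{(s_k,N]} e^{(s-n(s))/M} \diff\nu(s)$. Let $\omega_0 = \sup|s - n(s)|/M + |U| = \ostar(\eta)$. On the event $\omega_0 \le 1/2$ we have $\hat a_k = a_k(1 + \order(\omega_0))$ uniformly in $k$. By \cref{eq:moments} and its maximal form,
\begin{equation}
    \sum_k a_k = m + \ostar(1), \quad
    \sup_{s \le N}\Big|\sum_{s_j<s} a_j - A(s)\Big| = \ostar(1), \quad
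    \sum_k A(s_k)\,a_k^2 = \int A a^2 + \ostar(\delta\sqrt N).
\end{equation}
Both sums in \cref{eq:kappa_hat} have non-negative terms, so on that event $\hat\kappa = \kappa_0 + \ostar(\eta^2)$. Hence, except with probability $C\eta^2$, the level $\Phi(z_\alpha - \hat\kappa)$ lies between the fixed levels $\Phi(z_\alpha - \kappa_0 \pm \eta^{3/2})$. At both of these, \cref{eq:expansion} gives a frequency $\alpha + \order(\delta + \eta^{3/2})$, as claimed.

\section{Bounds on $\kappa_\theta$}\label{app:kappa}

The lower bound in \cref{eq:kappa_bounds} follows from \cref{eq:kappa_residual}. It is attained by a step at $N$, for which $v = N$, $m = \sqrt N$ and $\kappa_0 = 0$.

For the upper bound, the Cauchy--Schwarz inequality gives
\begin{equation}
    N\int_0^N A a^2 \diff r \ge \left(\int_0^N \sqrt A\,a \diff r\right)^2 = \frac49\,m^3 .
\end{equation}
Hence
\begin{equation}
    M\kappa_\theta \le (1-\theta)\,m - \frac{8m^3}{9N} \le (1-\theta)^{3/2}\sqrt{\frac N6},
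\end{equation}
where the maximum over $m \ge 0$ occurs at $m^2 = 3(1-\theta)N/8$.

To approach it, let $N > M$, put $\lambda = \sqrt{(1-\theta)/6}$, and take
\begin{equation}
    a(r) = \begin{cases} \delta & 0 \le r < M,\\ \lambda N^{-1/6} r^{-1/3} & M \le r < N,\end{cases}
\end{equation}
with $\delta$ fixed by $\int a^2 = 1$. The tail contributes at most $3\lambda^2 \le 1/2$ to that integral, so $M \le \delta^{-2} \le 2M$. Since $a(M) \le (6M)^{-1/2} < \delta$, the function $S = a/\delta$ is non-increasing. It therefore defines a likelihood, with steps at $M$ and $N$, and $v = \delta^{-2} \ge M$. Uniformly on $[0,N]$ we have $A(s) = \frac32\lambda N^{-1/6}s^{2/3} + \order(\sqrt M)$, and so
\begin{equation}
    M\kappa_\theta = \left[\tfrac32(1-\theta)\lambda - 3\lambda^3\right]\sqrt N + \order(\sqrt M) = (1-\theta)^{3/2}\sqrt{\frac N6} + \order(\sqrt M).
\end{equation}

Lastly, we prove \cref{eq:kappa_sigma}. As $S$ is a multiple of $a$, we have $\|b_s\|_2 \le \|\one_{[0,s)} - S\|_2$. By \cref{eq:kappa_residual},
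\begin{equation}
    \kappa_0 \le \frac{\delta}{M}\int_0^N S(1-S) \diff r = \frac{\delta}{2M}\iint |r-s| \diff\mu(r) \diff\mu(s) \le \frac{\delta\,\sigma_\mu}{\sqrt2\,M},
\end{equation}
where $\sigma_\mu$ is the standard deviation of $\mu$. When $L(0) = 0$, the posterior of $-\ln X$ is that of $s/M$, with $s$ drawn from $\mu$, plus an independent unit exponential~\cite{fowlie}. Thus $\sigma_\mu/M \le \sigma$.

\section{Lower bound from two steps}\label{app:two_phases}

Suppose that $\worst \to 0$ for all $\alpha$ but that $N/M^2 \not\to 0$. Passing to a subsequence, $N \ge 3\tau M^2$ for some $\tau > 0$. All steps below lie at depths of order $M^2$, so their likelihoods eventually have $v \ge M$.

\subsection{One step fixes the marginals}

Let $q_k$ be the $\alpha$-quantile of $X'_k$, which is non-increasing in $k$. For a step at depth $d$,
\begin{equation}\label{eq:step}
    f_\alpha = \Prob\left(q_{n(d)} > e^{-d/M}\right).
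\end{equation}
Take any integers $k = k(M)$ with $k/M^2 \to t \in \{\tau, 2\tau\}$, and put $d = k - xM$ for fixed $x$. If $q_k > e^{-d/M}$ then $f_\alpha \ge \Prob(n(d) \le k)$, and otherwise $f_\alpha \le \Prob(n(d) < k)$. Both probabilities tend to $\Phi(x/\sqrt t)$. Since $f_\alpha \to \alpha$, the first case is eventually impossible for $x > z_\alpha\sqrt t$, and the second for $x < z_\alpha\sqrt t$. Thus $\ln q_k + k/M \to z_\alpha\sqrt t$. This holds for all $\alpha$, so in distribution
\begin{equation}\label{eq:marginals}
    \ln X'_k + k/M \to \mathcal N(0,t).
\end{equation}

\subsection{A limit for two steps}

The dependence between two simulated volumes may vary with their indices. To handle this we randomise the depths of the steps. Draw $d_1$ and $d_2$ independently, with $d_j$ uniform on $[j\tau M^2, j\tau M^2 + M^{3/2}]$, and call the product of these intervals the box. Put $k_j = n(d_j)$ and $B_j = (d_j - k_j)/M$. Given $k = (k_1,k_2)$, let $Q$ be the joint law of $B'_j = \ln X'_{k_j} + k_j/M$. If $\mu$ has weights in the ratio $1:h$ at $d_1$ and $d_2$, the rank is
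\begin{equation}\label{eq:rho_h}
    \rho_h = Q\left\{e^{B_1 + B'_1} + h\,e^{B_2 + B'_2} \le 1 + h\right\}.
\end{equation}
Our hypothesis is uniform over likelihoods, so $\rho_h$ converges to a uniform variable for each $h \ge 0$.

The joint density of $(k,B)$, with respect to counting and Lebesgue measure, is
\begin{equation}
    M^{-3}\,\one\{k + MB \in \text{box}\} \times M^2\,P(k; k + MB),
\end{equation}
where $P(k;d)$ is the probability that independent Poisson variables with means $d_1$ and $d_2 - d_1$ equal $k_1$ and $k_2 - k_1$. By Stirling's formula the second factor tends to the density under which $B_1$ and $B_2 - B_1$ are independent $\mathcal N(0,\tau)$ variables, uniformly for bounded $B$ and $k$ in the box. The sides of the box are much longer than $M$. So, up to $o(1)$ in total variation, $k$ is uniform on the box and $B$ is an independent vector with this normal law.

By \cref{eq:marginals}, the laws $Q$ with $k$ in the box form a tight family. Along a further subsequence, then, $(B,Q)$ converges in distribution, with the weak topology for $Q$. We keep the same letters for the limit. In it, $B$ is normal as above, the random law $Q$ is independent of $B$, and the marginals of $Q$ are almost surely $\mathcal N(0,\tau)$ and $\mathcal N(0,2\tau)$. We take $B'$ to be drawn from $Q$, independently of $B$.

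With $V = \exp(B_2 - B_1 + B'_2 - B'_1)$, the event in \cref{eq:rho_h} is
\begin{equation}\label{eq:event}
    B_1 \le -B'_1 + \ell_h, \qquad \ell_h = \ln(1+h) - \ln(1+hV).
\end{equation}
The variable $B_1$ has a density and is independent of $(B'_1, V)$. So almost surely $Q$ gives no mass to the boundary of this event. By the continuous mapping theorem, the limiting $\rho_h$ is exactly uniform for every $h \ge 0$.

\subsection{A weak second step}

The events defining $\rho_h$ and $\rho_0 = \Phi(-B_1/\sqrt\tau)$ can differ only if $|e^{B_1+B'_1} - 1| \le h^{2/3}$ or $|e^{B_2+B'_2} - 1| \ge h^{-1/3}$. We bound the first case by the density of $B'_1$ and the second by Chebyshev's inequality. For $h \le 1/8$ this gives
\begin{equation}
    |\rho_h - \rho_0| \le C_\tau\,h^{2/3}\left(1 + e^{2B_2}\right), \qquad \text{so} \qquad \E(\rho_h - \rho_0)^2 = o(h).
\end{equation}
Let $\chi$ be smooth, with $\chi'$ compactly supported in $(0,1)$. Since $\E\chi(\rho_h) = \E\chi(\rho_0)$, Taylor's theorem gives $\E[\chi'(\rho_0)(\rho_h - \rho_0)] = o(h)$. Integrating over $B_1$ first and using \cref{eq:event}, this says that
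\begin{equation}
    \E\int_{-B'_1}^{-B'_1 + \ell_h} \zeta(x) \diff x = o(h),
\end{equation}
where $\zeta(x)$ is $\chi'(\Phi(-x/\sqrt\tau))$ times the density of $B_1$. Every smooth $\zeta$ of compact support arises in this way.

Now $|\ell_h| \le h(1+V)$, and $V$ is integrable by the Cauchy--Schwarz inequality. Dividing by $h$, dominated convergence gives $\E[\zeta(-B'_1)] = \E[\zeta(-B'_1)V]$. Letting $\zeta(x) \ge 0$ increase to $e^{-x}$, we obtain
\begin{equation}
    \E\,e^{B'_1} = \E\,e^{B_2 - B_1}\;\E\,e^{B'_2}, \qquad \text{that is,} \qquad e^{\tau/2} = e^{3\tau/2}.
\end{equation}
This is false for $\tau > 0$, which completes the proof of \cref{eq:threshold}.

\section{Lower bound from many steps}\label{app:many_phases}

Fix $\alpha$ and let $N/M^2 \to \infty$. Consider the infimum of $f_\alpha$ over single steps at depths in $[M^2, N]$. Every subsequence has a further one along which this infimum either tends to zero or stays above some $\beta \in (0,1)$. In the first case $\liminf\worst \ge \alpha$. We show that in the second $\liminf\worst \ge 1 - \alpha$.

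Fix an integer $J$, and for $j = 1, \ldots, J$ put
\begin{equation}
    r_j = M^2\left(N/M^2\right)^{j/(J+1)}, \qquad d_j = r_j + M\ln J, \qquad k_j = \sup\{k : q_k > e^{-r_j/M}\}.
\end{equation}
Eventually all these depths lie in $[M^2,N]$. By \cref{eq:step}, $\Prob(n(r_j) \le k_j) \ge \beta$. The central limit theorem then gives $\liminf\,(k_j - r_j)/\sqrt{r_j} \ge z_\beta$.

Take the likelihood with $L(0) = 0$ and $\mu$ uniform on $d_1, \ldots, d_J$, which has $v \ge d_1 \ge M$. For each $j$,
\begin{equation}
    \frac{Z'}{Z} = \frac1J\sum_{i=1}^J e^{d_i/M} X'_{n(d_i)} \ge e^{r_j/M} X'_{n(d_j)} .
\end{equation}
Whatever the correlations in the volume model, it follows that $Z_\alpha/Z \ge e^{r_j/M} q_{n(d_j)}$. So $Z_\alpha > Z$ as soon as $n(d_j) \le k_j$ for one $j$. Because $(d_j - r_j)/\sqrt{r_j} \to 0$ and $r_{j-1}/r_j \to 0$, the $J$ variables $(n(d_j) - r_j)/\sqrt{r_j}$ converge to independent standard normals. Hence
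\begin{equation}
    \liminf f_\alpha \ge 1 - (1-\beta)^J .
\end{equation}
As $J$ was arbitrary, this proves \cref{eq:collapse}.

\section{Toy problems}\label{app:problems}

The ratio $\kappa_0/\epsilon$ is unchanged when all depths are rescaled. For the first three problems we thus set $N = 1$ and use
\begin{equation}
    \frac{\kappa_0}{\epsilon} = \frac{1}{\sqrt v}\left[\int s \diff\mu - \frac1v\int\left(\int_0^s S\right)^2 \diff\mu\right].
\end{equation}

\begin{enumerate}
\item One step at $d$. Here $v = d$ and both terms in the bracket equal $d$, so $\kappa_0 = 0$.

\item Four steps, with $\mu$ uniform on $\{1/4, 1/2, 3/4, 1\}$. Here $v = 15/32$ and the bracket is $5/8 - 41/80 = 9/80$.

\item The capped likelihood $1/X$, for which $\mu$ is uniform. Here $v = 1/3$ and the bracket is $1/2 - 2/5$, so $\kappa_0/\epsilon = \sqrt3/10$.

\item The power law $L = X^{-b}$ with $b = M/(M+p)$. Splitting off the first iteration in \cref{eq:z_sim} gives
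\begin{equation}\label{eq:perpetuity}
    Z' = t^{-b}\left[1 + t'(Z'' - 1)\right],
\end{equation}
where $t$, $t'$ and $Z''$ are independent and $Z''$ is distributed as $Z'$. Since $\E\ln(t^{-b}t') = (b-1)/M < 0$, the products $L_k X'_k$ decay exponentially almost surely. So the series converges, and iterating \cref{eq:perpetuity} shows that its law is the only fixed point.

Such equations can be solved by beta--gamma algebra~\cite{letac}, and closely related laws are known for exponential functionals of compound Poisson processes~\cite{paulsen}. Try $Z'' = 1 + \gamma_{M+1}/\gamma_p$, with independent gamma variables of the indicated shapes, so that $1/Z'' \sim \text{Beta}(p, M+1)$. Then $t'\gamma_{M+1}$ has the law of $\gamma_M$, and the reciprocal of the bracket is $\text{Beta}(p,M)$. Also $t^b \sim \text{Beta}(M+p,1)$. The product of these independent beta variables is $\text{Beta}(p,M+1)$, which proves \cref{eq:beta}.

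It follows that $\E\rho = \Prob(\gamma_p/p \ge \gamma_{M+1}/M)$, which equals $[M/(M+1)]^{M+1}$ at $p = 1$. For each $x > 0$,
\begin{equation}
    \Prob(\gamma_p \le xp) \ge \frac{e^{-xp}(xp)^p}{\Gamma(1+p)} \to 1 \quad \text{as } p \to 0,
\end{equation}
so $\E\rho \to 0$. Finally, if we cap the likelihood at depth $N$, both $Z$ and $Z'$ increase to their uncapped values as $N \to \infty$. The uncapped $Z'$ has no atoms, so $\E\rho$ converges as well.
\end{enumerate}

\end{document}
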